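\documentclass[12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[lemma]
\newenvironment{proof}{\begin{trivlist}\item\noindent{\sc Proof.}}{\hfill$\Box$\end{trivlist}}
\newenvironment{proof-of-claim}{\begin{trivlist}\item\noindent{\sc Proof of Claim.}}{\hfill$\boxtimes$\end{trivlist}}
\newcommand{\R}{{\sf R}}
\newcommand{\rt}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Higher-Order Gap and Diffusion of Responsibility in Sequential Decision-Making Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For sequential mechanisms specified by Boolean formulae, Jiang and Naumov showed that excluding a responsibility gap is a $\Pi_3$-complete problem, while excluding both gap and diffusion is $\Pi_2$-complete. They also showed that the gap problem becomes $\Pi_{2d+1}$-complete when responsibility of orders up to $d$ is counted. This article proves that the joint problem is only $\Pi_3$-complete for each $d\ge2$, and even for unbounded order. For fixed $d$, it becomes $\Pi_{d+2}$-complete if two responsible agents are tolerated and $\Pi_{2d+1}$-complete if three are. For unbounded order, the article determines, for all fixed $a$ and $b$, the complexity of deciding whether every violation has between $a$ and $b$ responsible agents. When $1\le a\le b<\infty$, this problem is complete for an explicit level of the polynomial hierarchy if $b<2a$ and is PSPACE-complete if $b\ge2a$.
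\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Motivation}

Loans, medical treatments, and software releases are often approved by a chain of human and artificial agents. The designer of such a procedure would like to know in advance how many agents will be answerable if it fails. If there may be none, the procedure has a {\em responsibility gap}. If there may be several, it admits {\em diffusion of responsibility}.

One line of research asks which mechanisms avoid these effects. Naumov and Tao related both gap-freeness~\cite{nt-gap} and diffusion-freeness~\cite{nt-diff} to ``elected dictatorships'' in settings where agents can be responsible for any outcome. Mohsen and Naumov~\cite{mn} argued that shared responsibility can also be a safeguard. They require at least $k$ agents to be responsible for each harmful outcome and, for explicitly given mechanisms, decide in polynomial time whether control can be redistributed to achieve this.

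Another line asks how hard it is to verify a given mechanism. Jiang and Naumov~\cite{jn} studied mechanisms in which each agent acts once, in a fixed order, and a Boolean formula specifies the acceptable outcomes. They proved that diffusion-freeness is $\Pi_2$-complete, gap-freeness is $\Pi_3$-complete, and their conjunction is $\Pi_2$-complete. Thus, forbidding diffusion makes the gap problem easier by one quantifier. We show that this is the first case of a much larger collapse, and we find how much diffusion can be allowed before the collapse disappears.

\subsection{Higher-Order Responsibility}

Consider the following Release mechanism. An urgent software patch must be signed by at least one of two security officers and then by at least one of two operators. The four act in turn. The obligation to release the patch is expressed by the formula $(q_1\vee q_2)\wedge(q_3\vee q_4)$.

As in~\cite{jn}, we use the principle of alternative possibilities discussed by Frankfurt~\cite{f}: an agent is responsible for a violation if, at her turn, she had an action that excluded it regardless of later actions. If an officer signs and neither operator does, then both operators are responsible. If neither officer signs, then nobody is responsible, because no signature could have guaranteed the release.

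In the latter case, however, each officer could have prevented the gap itself. Had she signed, any failure would have been the responsibility of the operators. The officers are therefore called {\em second-order} responsible. Agents who could have prevented the gap that remains after the second order are third-order responsible, and so on. This idea is due to Shi~\cite{s}. Jiang and Naumov~\cite{jn-ho} adapted it to sequential mechanisms and proved that deciding whether orders $1,\dots,d$ close the gap is $\Pi_{2d+1}$-complete.

\subsection{Number of Responsible Agents}

Higher-order responsibility can be diffused too. In the Release mechanism, every violation has exactly two responsible agents of order at most two. With one officer and one operator, it would have exactly one.

We write $\R^d[a,b]$ for the set of mechanisms in which every violation has at least $a$ and at most $b$ agents responsible at an order not exceeding $d$. The value $d=\infty$ places no limit on the order. The three sets studied in~\cite{jn} are $\R^1[0,1]$, $\R^1[1,\infty]$, and $\R^1[1,1]$. The set studied in~\cite{jn-ho} is $\R^d[1,\infty]$, and the requirement of~\cite{mn} corresponds to $\R^1[k,\infty]$. To the best of our knowledge, the complexity of higher-order diffusion has not been determined before.

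\subsection{Contribution and Outline}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllc}
\toprule
Interval & Fixed finite $d\ge1$ & $d=\infty$ & Theorem\\
\midrule
$[0,1]$ and $[1,1]$ & $\Pi_{\min(d+1,3)}$ & $\Pi_3$ & \ref{t-one}\\
$[0,2]$ & $\Pi_{\min(2d,d+2)}$ & PSPACE & \ref{t-two}, \ref{t-pspace}\\
$[1,2]$ & $\Pi_{d+2}$ & PSPACE & \ref{t-two}, \ref{t-pspace}\\
$[0,b]$, $3\le b<\infty$ & $\Pi_{2d}$ & PSPACE & \ref{t-wide}, \ref{t-pspace}\\
$[a,b]$, $a\ge1$, $b>2a$ & $\Pi_{2d+1}$ & PSPACE$^\dagger$ & \ref{t-wide}, \ref{t-pspace}\\
$[a,a]$, $a\ge2$ & $\Pi_{\min(d+2,4)}$ & $\Pi_4$ & \ref{t-narrow}\\
$[a,b]$, $a<b<2a$ & $\Pi_{2(b-a)+3}$ for large $d$ & $\Pi_{2(b-a)+3}$ & \ref{t-narrow}\\
$[a,2a]$, $a\ge2$ & left open for $d\ge2$ & PSPACE & \ref{t-pspace}\\
\bottomrule
\end{tabular}
\caption{The class for which $\R^d[a,b]$ is complete. $^\dagger$Except for $\R^\infty[1,\infty]$, which is NP-complete.}\label{table}
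\end{table}

Table~\ref{table} lists the results. It contains the completeness theorems of~\cite{jn,jn-ho} as special cases. Three of its features stand out.

First, forbidding diffusion lowers the complexity of the gap problem from $\Pi_{2d+1}$ to $\Pi_3$ for every $d\ge2$. This comes with a description of $\R^d[1,1]$ that does not mention higher orders (Theorem~\ref{t-structure}).

Second, tolerating two responsible agents gives an intermediate rate of growth. Each additional order costs one quantifier instead of two.

Third, for unbounded order and $1\le a\le b<\infty$, there is a threshold at $b=2a$. Below it the problem stays in the polynomial hierarchy, at a level that we determine. From the threshold on, it is PSPACE-complete.

The classification covers all intervals when $d=1$ or $d=\infty$, and all orders when $a\le1$. For finite $d\ge2$ and $a\ge2$, it leaves open the case $b=2a$, as well as the case $a<b<2a$ when $d$ is below a bound that depends on $b-a$.

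Sections~\ref{s-formulae} and~\ref{s-setting} give the definitions. Sections~\ref{s-rank} and~\ref{s-gadgets} develop the tools for upper and lower bounds. Sections~\ref{s-wide}--\ref{s-one} apply them to successively narrower intervals, and Section~\ref{s-conclusion} discusses what remains open.

\section{Technical Results}

\subsection{Boolean Formulae}\label{s-formulae}

A $\Sigma_k$-formula ($\Pi_k$-formula) is a prenex quantified Boolean formula with $k$ alternating, possibly empty, blocks of quantifiers, the first of which is existential (universal). It may have free variables. Conjunctions and disjunctions of $\Pi_k$-formulae can be converted to $\Pi_k$-formulae in polynomial time, and we do so silently.

The same symbols denote the levels of the polynomial hierarchy. Truth of closed $\Pi_k$-formulae is $\Pi_k$-complete, and truth of arbitrary closed quantified Boolean formulae is PSPACE-complete~\cite{st,w}. Reductions are polynomial-time many-one. We use the equality $\Sigma_{k+1}={\rm NP}^{\Sigma_k}$ and the closure of $\Sigma_k$ and $\Pi_k$ under conjunctions and disjunctions of polynomially many instances.

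\subsection{Formal Setting}\label{s-setting}

We work with the model of~\cite{jn}.

\begin{definition}
A mechanism $(n,\mathbf v,\gamma)$ consists of a number $n\ge0$ of agents, disjoint lists $\mathbf v_1,\dots,\mathbf v_n$ of Boolean variables, and a quantifier-free formula $\gamma$ in these variables, called the deontic constraint.
\end{definition}

An {\em action} of agent $i$ assigns values to $\mathbf v_i$. A {\em node} of depth $k\le n$ is a sequence of actions of agents $1,\dots,k$. If $k<n$, then agent $k+1$ {\em acts} at this node, and her actions lead to its children. The nodes form a tree with root $\rt$ whose leaves are the action profiles. Every node counts as its own ancestor and descendant. A node has at most $n+1$ ancestors, so quantifying over them does not change a level of the polynomial hierarchy.

A leaf is {\em good} if it satisfies $\gamma$ and {\em bad} otherwise. A node is {\em doomed} if all leaves below it are bad. The subtree at any node is itself a mechanism, obtained by substituting the actions already taken into $\gamma$.

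The following is the definition of higher-order responsibility from~\cite{jn-ho}, phrased in terms of the tree.

\begin{definition}\label{d-resp}
Let $G_0$ be the set of bad leaves. For each $j\ge0$,
\begin{enumerate}
\item a node is {\bf\em $j$-alive} if it has a descendant in $G_j$,
\item an agent is {\bf\em $(j+1)$-order responsible} under a leaf $s$ if $s\in G_j$ and the ancestor of $s$ at which she acts has a child that is not $j$-alive,
\item $G_{j+1}$ consists of the leaves in $G_j$ under which nobody is $(j+1)$-order responsible.
\end{enumerate}
\end{definition}

First-order responsibility is the notion used in~\cite{jn}. A leaf in $G_{j-1}\setminus G_j$ is said to have {\em order} $j$. All agents responsible under it are $j$-order responsible.

\begin{definition}
Let $1\le d\le\infty$ and $0\le a\le b\le\infty$, where $a$ is finite. Set $\R^d[a,b]$ consists of the mechanisms in which, under each bad leaf, the number of agents who are $j$-order responsible for some $j\le d$ lies in $[a,b]$.
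\end{definition}

The values $a$, $b$, and $d$ are fixed. The input is the mechanism.

\subsection{Rank of a Node}\label{s-rank}

This subsection replaces the recursion on orders by a recursion on the tree.

\begin{definition}
The {\bf\em rank} $r(u)$ is $0$ for a good leaf and $\infty$ for a bad leaf. For a non-leaf node $u$, with $c$ ranging over its children, let
\begin{equation}\label{e-rank}
m(u)=1+\min_c r(c),\qquad r(u)=\min\big(m(u),\ \max_c r(c)\big).
\end{equation}
A non-leaf node is {\bf\em $j$-open} if $m(w)>j$ for each of its ancestors $w$.
\end{definition}

By induction on height, doomed nodes have rank $\infty$, and the rank of any other node is at most its height. A node has rank $0$ exactly when all leaves below it are good. The rank of a mechanism is the rank of its root, and we treat other attributes of nodes in the same way.

\begin{lemma}\label{l-rank}
For each $j\ge0$,
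\begin{enumerate}
\item a node $u$ is $j$-alive iff $r(u)>j$ and $m(w)>j$ for all proper ancestors $w$ of $u$,
\item under $s\in G_j$, the $(j+1)$-order responsible agents are those who act at the ancestors $w$ of $s$ with $m(w)=j+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{e-rank}, a non-leaf node $u$ has rank greater than $j$ iff $m(u)>j$ and some child has rank greater than $j$. Hence, $r(u)>j$ iff some path from $u$ to a bad leaf has $m>j$ at all its non-leaf nodes. So it suffices to prove item~1 for leaves. For $j=0$ it holds because $m\ge1$.

Assume item~1 for $j$, and let $w$ be a proper ancestor of $s\in G_j$. Then $w$ is $j$-open, so a child $c$ of $w$ fails to be $j$-alive iff $r(c)\le j$. Such a child exists iff $m(w)=j+1$. This proves item~2 for $j$. It also shows that $G_{j+1}$ consists of the bad leaves whose proper ancestors all have $m>j+1$, which is item~1 for $j+1$.
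\end{proof}

We use the following consequences freely. The order of a bad leaf is the least value of $m$ on its path, if that value is finite. A $j$-alive non-leaf node is $j$-open. A doomed child of a $j$-open node is $j$-alive. A non-leaf node is $(j+1)$-open iff all children of all its ancestors are $j$-alive.

\begin{lemma}\label{l-frontier}
\begin{enumerate}
\item Each $j$-alive non-doomed node has a $j$-alive descendant with a doomed child and a child that is not $j$-alive.
\item Suppose that $u$ has a $j$-alive non-doomed child and a child that is not $j$-alive. Then, under some leaf below $u$, two $(j+1)$-order responsible agents act at descendants of $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item~1, take a deepest $j$-alive non-doomed descendant $w$. It is not a leaf. It has a $j$-alive child and a non-doomed child. By the choice of $w$, the first is doomed and the second is not $j$-alive. For item~2, apply item~1 to the $j$-alive non-doomed child of $u$ to get $w$. Under any leaf of $G_j$ below $w$, the agents at $u$ and $w$ are both responsible.
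\end{proof}

If $\gamma$ is satisfiable, then $r(\rt)\le n$ and $G_n$ is empty, as was first shown in~\cite{jn-ho}. Otherwise, nobody is responsible at any order. Thus, for a mechanism with $n$ agents, the bound $d=\infty$ can always be replaced by $d=n$.

This settles three degenerate cases. Set $\R^d[0,\infty]$ contains all mechanisms. Membership in $\R^\infty[1,\infty]$ means that $\gamma$ is satisfiable, which is NP-complete. By item~1 of Lemma~\ref{l-frontier}, membership in $\R^d[0,0]$ means that $\gamma$ is constant, which is coNP-complete. For $d=1$, the last characterisation appears in~\cite{jn}.

To count responsible agents, for $j\ge1$ consider the paths from $u$ to bad leaves that have $m\ge j$ at all non-leaf nodes. For each such path, count the nodes with $m=j$, and let $A_j(u)$ be the set of these counts. Then $A_j(u)=\varnothing$ for a good leaf and $A_j(u)=\{0\}$ for a doomed node. For a non-leaf node,
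\begin{equation}\label{e-A}
A_j(u)=\begin{cases}
\bigcup_c A_j(c)&\text{if }m(u)>j,\\
1+\bigcup_c A_j(c)&\text{if }m(u)=j,\\
\varnothing&\text{if }m(u)<j,
\end{cases}
\end{equation}
where $t+A=\{t+x\mid x\in A\}$. By the first paragraph of the proof of Lemma~\ref{l-rank}, we have $A_j(u)\ne\varnothing$ iff $r(u)\ge j$, and $0\in A_j(u)$ iff $r(u)>j$. The positive elements of $A_j(\rt)$ are the numbers of responsible agents under the leaves of order $j$.

{\em From now on, $a\ge1$.} Sets $\R^d[0,b]$ will be studied by taking $a=1$.

\begin{definition}
A node $u$ is {\bf\em $j$-admissible} if $A_i(u)\subseteq\{0\}\cup[a,b]$ whenever $1\le i\le j$. It is {\bf\em admissible} if this holds for all $i\ge1$.
\end{definition}

A mechanism belongs to $\R^d[a,b]$ iff it is $d$-admissible and its root is not $d$-alive (not $n$-alive, if $d=\infty$). It belongs to $\R^d[0,b]$ iff it is $d$-admissible for $a=1$. By~\eqref{e-A}, if all children of $u$ have rank at least $j$, then $u$ is $j$-admissible iff all its children are.

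Our upper bounds rest on the next observation: a test for being $j$-alive needs to be correct only if the first $j$ orders have passed verification.

\begin{lemma}\label{l-transfer}
Let $k\ge1$. Suppose that a $\Sigma_k$ predicate $T(M,j,u)$ agrees with ``$u$ is $j$-alive in $M$'' whenever $j<d$ and $M$ is $j$-admissible. Then the set of $d$-admissible mechanisms belongs to $\Pi_{k+2}$. If $a=1$, it belongs to $\Pi_{k+1}$.
\end{lemma}
\begin{proof}
Let $C_j$ be the following condition: for each leaf $s$ with $T(M,j,s)$, the number of ancestors of $s$ that have a child $c$ with $\neg T(M,j,c)$ lies in $\{0\}\cup[a,b]$. A $j$-admissible mechanism satisfies $C_j$ iff it is $(j+1)$-admissible. By induction, $M$ is $d$-admissible iff $C_j$ holds for all $j<\min(d,n)$.

To refute this, guess $j$ and $s$ and compute the number in $C_j$ with a $\Sigma_{k+1}$ oracle. This gives $\Pi_{k+2}$. If $a=1$, only the upper limit can fail. It then suffices to guess $j$, $s$, and a child of each of $b+1$ ancestors of $s$, and to use a $\Sigma_k$ oracle.
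\end{proof}

\begin{lemma}\label{l-general}
For fixed $j$, being $j$-alive is a $\Sigma_{2j+1}$ property. For finite $d$, we have $\R^d[a,b]\in\Pi_{2d+1}$ and $\R^d[0,b]\in\Pi_{2d}$. For $d=\infty$, both sets belong to {\rm PSPACE}.
\end{lemma}
\begin{proof}
Being $0$-alive is a $\Sigma_1$ property. A node is $(j+1)$-alive iff there is a $j$-alive leaf below it such that all children of the ancestors of this leaf are $j$-alive. This proves the first statement by induction. The second follows from it and Lemma~\ref{l-transfer} with $k=2d-1$. Finally, a depth-first traversal evaluates~\eqref{e-rank} and~\eqref{e-A} in polynomial space.
\end{proof}

\subsection{Gadgets}\label{s-gadgets}

For the lower bounds, we encode the truth of a formula in the rank of a mechanism while controlling the numbers of responsible agents.

\begin{definition}
Let $\ell\ge0$ and $t\ge1$ be integers. A mechanism has {\bf\em type $\ell$} if it is admissible and has rank $\ell$. It has {\bf\em type $(\ell,t)$} if it is $\ell$-admissible and $A_{\ell+1}(\rt)=\{t\}$.
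\end{definition}

Type $(\ell,t)$ implies rank $\ell+1$. If $a\le t\le b$, it also implies type $\ell+1$. By~\eqref{e-rank} and~\eqref{e-A}, a node whose children all have the same type has that type too.

An agent is {\em idle} at a node if all her actions lead to identical subtrees. Such a node has the same rank and the same sets $A_j$ as its children. So we may let an agent ``choose between mechanisms $X$ and $Y$''. Formally, she chooses a bit $q$, the agents of $X$ and then those of $Y$ act, and the constraint is $(q\wedge\gamma_X)\vee(\neg q\wedge\gamma_Y)$. The agents of the mechanism not chosen are idle.

In the {\em product} $X\cdot Y$, the agents of $X$ act before those of $Y$, and the constraint is $\gamma_X\wedge\gamma_Y$. The agents of different factors always use disjoint copies of their variables. The power $X^0$ has no agents and a true constraint.

\begin{lemma}\label{l-product}
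If $X$ has finite rank and $Y$ has finite rank $\rho$, then
\begin{enumerate}
\item $r(X\cdot Y)=r(X)+\rho$,
\item $A_j(X\cdot Y)\setminus\{0\}=A_j(Y)\setminus\{0\}$ for $1\le j\le\rho$,
\item $A_{\rho+j}(X\cdot Y)=A_j(X)$ for $j\ge1$.
\end{enumerate}
In particular, if $Y$ has type $\rho$ and $X$ has type $\ell$ or $(\ell,t)$, then $X\cdot Y$ has type $\ell+\rho$ or $(\ell+\rho,t)$, respectively.
\end{lemma}
\begin{proof}
The product replaces good leaves of $X$ by copies of $Y$ and bad leaves by doomed trees. By~\eqref{e-rank}, this adds $\rho$ to all values of $r$ and $m$ in the tree of $X$. For $j\le\rho$, the first case of~\eqref{e-A} therefore applies at all non-leaf nodes of $X$, which gives item~2. The recursion for $A_{\rho+j}$ on these nodes, including its initial values, is the recursion for $A_j$ in $X$. This gives item~3.
\end{proof}

\begin{lemma}\label{l-team}
Suppose that the actions of each of the first $p\ge1$ agents are split into nonempty sets of ``successful'' and ``unsuccessful'' ones. Suppose that a node of depth $p$ has finite rank $\lambda$ if it contains a successful action, and rank greater than $\lambda$ otherwise. Then $r(\rt)=\lambda+1$ and
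$$A_{\lambda+1}(\rt)=p+\bigcup\{A_{\lambda+1}(c)\mid c\text{ has depth }p\}.$$
The root is $\lambda$-admissible if all nodes of depth $p$ are.
\end{lemma}
\begin{proof}
By backward induction on depth, a node of depth less than $p$ has rank $\lambda$ if it contains a successful action, and has $r=m=\lambda+1$ otherwise. Nodes of rank $\lambda$ have $A_{\lambda+1}=\varnothing$. Now apply~\eqref{e-A} $p$ times.
\end{proof}

Let $L_t$ be the mechanism in which $t$ agents choose one bit each and the constraint is the disjunction of these bits. It has type $(0,t)$ by Lemma~\ref{l-team}. Hence, $L_a^\ell$ has type $\ell$ and $L_t\cdot L_a^\ell$ has type $(\ell,t)$. The Release mechanism is $L_2^2$.

\begin{definition}
An {\bf\em $(\ell,t)$-gadget} for a quantified Boolean formula $P$ is a mechanism whose constraint may contain the free variables of $P$ as parameters and which, under each valuation of the parameters, has type $\ell$ if $P$ is true and type $(\ell,t)$ if $P$ is false. A class of formulae {\bf\em has $(\ell,t)$-gadgets} if such gadgets for its members can be constructed in polynomial time.
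\end{definition}

For $a=1$, the extra bit in item~4 below is the device used for existential quantifiers in~\cite{jn,jn-ho}.

\begin{lemma}\label{l-gadgets}
\begin{enumerate}
\item $\Pi_1$ has $(0,1)$-gadgets, and $\Pi_2$ has $(1,1)$-gadgets.
\end{enumerate}
An $(\ell,t)$-gadget $X$ for $P$ can be transformed in polynomial time into
\begin{enumerate}\setcounter{enumi}{1}
\item an $(\ell,t+1)$-gadget for $\forall\mathbf x P$,
\item an $(\ell+1,a)$-gadget for $P$, if $a\le t\le b$,
\item an $(\ell+1,a)$-gadget for $\exists\mathbf y P$, if $a\le t\le b-a$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\em Item 1.} For $\forall\mathbf x\varphi$, one agent chooses $\mathbf x$ and a bit $q$, and the constraint is $q\vee\varphi$. This mechanism has type $0$ if the formula is true and type $(0,1)$ otherwise.

For $\forall\mathbf x\exists\mathbf y\varphi$, the first agent chooses $\mathbf x$ and a bit $q$. Each of $a$ further agents chooses a copy $\mathbf y_i$ of $\mathbf y$ and a bit $q_i$. The constraint is
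$$\bigvee_{i\le a}\big(q_i\wedge(q\vee\varphi(\mathbf x,\mathbf y_i))\big).$$
A child of the root has type $(0,a)$, hence type $1$, if $q\vee\exists\mathbf y\varphi$ holds, by Lemma~\ref{l-team}. Otherwise, it is doomed. A child of the first kind always exists, and a doomed child exists iff the formula is false. So the root has type $1$ or $(1,1)$, as required.

{\em Item 2.} A new first agent chooses $\mathbf x$ and chooses between $X$ and $L_a^\ell$. If $\forall\mathbf xP$ holds, all children have type $\ell$. Otherwise, types $\ell$ and $(\ell,t)$ both occur, and~\eqref{e-A} gives type $(\ell,t+1)$.

{\em Item 3.} Take $L_a\cdot X$ and apply Lemma~\ref{l-product}.

{\em Item 4.} Each of $a$ new first agents chooses a copy $\mathbf y_i$ of $\mathbf y$ and a bit $q_i$. If all these bits are $0$, the constraint is false. Otherwise, $X$ is played with $\mathbf y=\mathbf y_i$ for the least $i$ such that $q_i=1$. This is implemented by conjoining $\bigvee_iq_i$ to $\gamma_X$ and replacing each variable of $\mathbf y$ by a selection formula of size $O(a^2)$.

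Let $w_i$ be a node of depth $i\le a$ with $q_1=\dots=q_i=0$. Node $w_a$ is doomed. Up to idle agents, the children of $w_i$ for $i<a$ are the copies of $w_{i+1}$ and the mechanisms $X$ for all values of $\mathbf y$. The latter are admissible because $a\le t\le b$.

If $\exists\mathbf yP$ is true, backward induction gives $r(w_i)=m(w_i)=\ell+1$ for $i<a$, and
$A_{\ell+1}(w_i)\subseteq1+(A_{\ell+1}(w_{i+1})\cup\{t\})$.
Thus, $A_{\ell+1}(w_0)\subseteq\{a\}\cup[t+1,t+a]\subseteq[a,b]$, and the root has type $\ell+1$. If $\exists\mathbf yP$ is false, all copies of $X$ have type $\ell+1$. Then $r(w_i)=m(w_i)=\ell+2$ and $A_{\ell+2}(w_i)=\{a-i\}$ for $i<a$, so the root has type $(\ell+1,a)$.
\end{proof}

Item~2 with an empty list $\mathbf x$ allows us to {\em raise} $t$ without changing $\ell$ or $P$.

\begin{lemma}\label{l-hard}
Suppose that $\Pi_k$ has $(\ell,t)$-gadgets and $\ell<d\le\infty$.
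\begin{enumerate}
\item If $\ell\ge1$, then $\R^\ell[a,b]$ is $\Pi_k$-hard.
\item If $t\le b<\infty$, then $\R^d[a,b]$ and $\R^d[0,b]$ are $\Pi_{k+1}$-hard.
\item If $a\ge2$ and $t<b$, then $\R^d[a,b]$ is $\Pi_{k+2}$-hard.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X$ be a gadget for a $\Pi_k$-formula $P$. If $P$ is closed, then $X\in\R^\ell[a,b]$ iff $P$ is true. This proves item~1.

For item~2, consider a closed formula $\forall\mathbf y\neg P$ and raise $t$ to $b$. A new first agent chooses $\mathbf y$ and chooses between $X$ and $L_b\cdot L_a^\ell$. If the formula is true, all children have type $(\ell,b)$, and the mechanism belongs to both sets. Otherwise, some child has rank $\ell$. Then $A_{\ell+1}(\rt)=\{b+1\}$, and the mechanism belongs to neither.

For item~3, consider a closed formula $\forall\mathbf x\exists\mathbf yP$. By raising $t$, assume that $a\le t+1\le b$. The first agent chooses $\mathbf x$. The second chooses $\mathbf y$ and chooses between $X$ and $L_{a-1}\cdot L_a^\ell$. Each child $u$ of the root is $\ell$-admissible and has rank $\ell+1$. If $\exists\mathbf yP$ holds at $u$, then $A_{\ell+1}(u)\subseteq\{a,t+1\}$. Otherwise, $A_{\ell+1}(u)$ contains $a-1$, which is outside $\{0\}\cup[a,b]$. The root has rank $\ell+1$, and $A_{\ell+1}(\rt)$ is the union of these sets. So the mechanism belongs to $\R^d[a,b]$ iff the formula is true.
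\end{proof}

In particular, $\R^1[a,b]$ is $\Pi_3$-complete for every interval with $a\ge2$. This follows from Lemma~\ref{l-general} and item~3 applied to the gadgets for $\Pi_1$.

\subsection{Wide Intervals}\label{s-wide}

We first show that the bounds of Lemma~\ref{l-general} are tight for wide intervals.

\begin{theorem}\label{t-wide}
Let $d\ge1$ be finite. If $a\ge1$ and $2a<b\le\infty$, then $\R^d[a,b]$ is $\Pi_{2d+1}$-complete. If $3\le b<\infty$, then $\R^d[0,b]$ is $\Pi_{2d}$-complete.
\end{theorem}
\begin{proof}
Class $\Pi_1$ has $(0,a+1)$-gadgets. Since $a+1\le b-a$, we can alternate items~4 and~2 of Lemma~\ref{l-gadgets} to obtain $(\ell,a+1)$-gadgets for $\Pi_{2\ell+1}$ for each $\ell$. Apply item~1 of Lemma~\ref{l-hard} with $\ell=d$, and item~2 with $a=1$ and $\ell=d-1$. Lemma~\ref{l-general} gives the upper bounds.
\end{proof}

\begin{theorem}\label{t-pspace}
If $a\ge1$, $b\ge2a$, and $[a,b]\ne[1,\infty]$, then $\R^\infty[a,b]$ is {\rm PSPACE}-complete. So is $\R^\infty[0,b]$ for $2\le b<\infty$.
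\end{theorem}
\begin{proof}
Given a closed prenex formula $P$, start with a $(0,a)$-gadget for its quantifier-free part and add the quantifiers from the inside out. For an existential quantifier, use item~4 of Lemma~\ref{l-gadgets}. For a universal one, use item~2 and then item~3. As $b\ge2a$, either step turns an $(\ell,a)$-gadget into an $(\ell+1,a)$-gadget.

Each step uses the previous constraint once and adds polynomially many symbols. Each occurrence of an original variable is replaced at most once. Hence, we obtain an $(\ell,a)$-gadget for $P$ in polynomial time.

If $b<\infty$, the construction in item~2 of Lemma~\ref{l-hard}, with empty $\mathbf y$, reduces the truth of $\neg P$ to both $\R^\infty[a,b]$ and $\R^\infty[0,b]$. If $b=\infty$, then $a\ge2$, and the construction in item~3, with empty $\mathbf x$ and $\mathbf y$, reduces the truth of $P$ to $\R^\infty[a,b]$. Lemma~\ref{l-general} gives the upper bound.
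\end{proof}

\subsection{At Most Two Responsible Agents}\label{s-two}

In this subsection, $a=1$ and $b=2$. The last reduction spends one order on each quantifier. We now show that this rate is optimal.

\begin{lemma}\label{l-two}
For each fixed $j\ge1$, there are $\Sigma_{j+2}$ predicates that agree with ``$j$-open'' and ``$j$-alive'', and a $\Pi_{j+2}$ predicate that agrees with ``$j$-open'', in all $j$-admissible mechanisms.
\end{lemma}
\begin{proof}
A node is $j$-alive iff there is a bad leaf below it whose proper ancestors are all $j$-open. So it suffices to find the two predicates for openness. We use induction on $j$. Recall that a node is $j$-open iff all children of its ancestors are $(j-1)$-alive. For $j=1$, this is a $\Pi_2$ condition, which settles the base case. For $j\ge2$, it gives the $\Pi_{j+2}$ predicate by the induction hypothesis.

It remains to find the $\Sigma_{j+2}$ predicate for $j\ge2$. Call a node $c$ {\em heavy} if, under some leaf below $c$, two $j$-order responsible agents act at descendants of $c$. The {\em zero path} from $c$ is the path on which all remaining variables get value $0$. Call $c$ {\em certified} if it is doomed or its zero path contains a $(j-1)$-open node with a doomed child.

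\begin{claim}
In a $j$-admissible mechanism, a non-leaf node $u$ is $j$-open iff it is $(j-1)$-open and each of its ancestors has a heavy child or has only certified children.
\end{claim}
\begin{proof-of-claim}
$(\Rightarrow):$ Let $c$ be a child of an ancestor of $u$. It suffices to show that $c$ is heavy or certified. Node $c$ is $(j-1)$-alive, and we may assume that it is not doomed. Let $x$ be the last $(j-1)$-alive non-doomed node on its zero path. Then $x$ is not a leaf and is $(j-1)$-open. If $x$ has a doomed child, then $c$ is certified. Otherwise, the next node on the zero path is not $(j-1)$-alive, while some other child of $x$ is $(j-1)$-alive and non-doomed. Then $c$ is heavy by item~2 of Lemma~\ref{l-frontier}.

\noindent$(\Leftarrow):$ Let $w$ be an ancestor of $u$. We show that all its children are $(j-1)$-alive. If $w$ has a heavy child, then a child that is not $(j-1)$-alive would make the agent at $w$ a third responsible agent, contrary to $j$-admissibility. Otherwise, each child of $w$ is certified. Since $w$ is $(j-1)$-open, each child then has a descendant that is a doomed child of a $(j-1)$-open node. This descendant is $(j-1)$-alive.
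\end{proof-of-claim}

By the induction hypothesis, heaviness has a $\Sigma_{j+2}$ test: guess the leaf and two children witnessing responsibility, and query the $\Sigma_{j+1}$ predicate for being $(j-1)$-alive. Being certified has a $\Pi_{j+1}$ test, because the zero path has at most $n+1$ nodes, $(j-1)$-openness has a $\Pi_{j+1}$ test, and having a doomed child is in $\Sigma_2\subseteq\Pi_{j+1}$. Hence, having only certified children also has a $\Pi_{j+1}$ test. The condition in the claim is therefore in $\Sigma_{j+2}$.
\end{proof}

\begin{lemma}\label{l-two-gadgets}
For each $\ell\ge1$, class $\Pi_{\ell+2}$ has $(\ell,2)$-gadgets.
\end{lemma}
\begin{proof}
By item~2 of Lemma~\ref{l-gadgets}, it suffices to show that $\Sigma_{\ell+1}$ has $(\ell,1)$-gadgets. We prove this together with the same statement for $\Pi_{\ell+1}$. For $\ell=1$, use items~1 and~4. In the induction step, item~4 turns the gadgets for $\Pi_{\ell+1}$ into $(\ell+1,1)$-gadgets for $\Sigma_{\ell+2}$. Items~2 and~3 turn the gadgets for $\Sigma_{\ell+1}$ into $(\ell+1,1)$-gadgets for $\Pi_{\ell+2}$.
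\end{proof}

\begin{theorem}\label{t-two}
For each finite $d\ge1$, set $\R^d[1,2]$ is $\Pi_{d+2}$-complete and set $\R^d[0,2]$ is $\Pi_{\min(2d,d+2)}$-complete.
\end{theorem}
\begin{proof}
By Lemma~\ref{l-two} and Lemma~\ref{l-transfer} with $k=d+1$, $d$-admissibility is in $\Pi_{d+2}$. For $d$-admissible mechanisms, Lemma~\ref{l-two} also gives a $\Pi_{d+2}$ test that the root is not $d$-alive. Together with Lemma~\ref{l-general}, this proves the upper bounds.

Hardness of $\R^d[1,2]$ follows from Lemma~\ref{l-two-gadgets} and item~1 of Lemma~\ref{l-hard}. For $\R^d[0,2]$, apply item~2 of Lemma~\ref{l-hard} to the $(d-1,2)$-gadgets for $\Pi_{d+1}$ if $d\ge2$, and to the gadgets for $\Pi_1$ if $d=1$.
\end{proof}

\subsection{Narrow Intervals}\label{s-narrow}

In this subsection, $a\le b<2a$. We write $e=b-a$, so $e<a$. Our goal is a test for being $j$-alive whose complexity does not depend on $j$.

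Let $r^*(u)$ be the rank of $u$ in the mechanism $(n,\mathbf v,\neg\gamma)$. Thus, $r^*(u)=0$ iff $u$ is doomed. Function $r^*$ is a ranking function in the sense of Mohsen and Naumov~\cite{mn}. The case $j=1$ of item~2 below corresponds to their observation that the least number of responsible agents also defines a ranking function.

\begin{lemma}\label{l-dual}
Let $j\ge1$.
\begin{enumerate}
\item If $A_j(u)\ne\varnothing$, then $r^*(u)\le\max A_j(u)$.
\item If $u$ is $(j-1)$-admissible, then $r^*(u)\ge\min(A_j(u)\cup\{a\})$.
\end{enumerate}
In particular, $r^*(u)\ge a$ for each admissible node $u$ of finite rank.
\end{lemma}
\begin{proof}
We use induction on the height of $u$, for all $j$ at once. Both items are immediate for leaves. Let $u$ be a non-leaf node.

{\em Item 1.} If $m(u)>j$, then $A_j(c)\ne\varnothing$ for every child $c$, and $r^*(u)\le\max_c r^*(c)\le\max A_j(u)$. If $m(u)=j$, choose a child with $A_j(c)\ne\varnothing$. Then $r^*(u)\le1+r^*(c)\le1+\max A_j(c)\le\max A_j(u)$.

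{\em Item 2.} Let $q=\min(A_j(u)\cup\{a\})$. Suppose first that $r(u)\ge j$. Then $m(u)\ge j$, and all children are $(j-1)$-admissible. If $m(u)>j$, each child has $r^*(c)\ge q$ by~\eqref{e-A} and the induction hypothesis. If $m(u)=j$, each child has $r^*(c)\ge q-1$, and a child of rank $j-1$ has $r^*(c)\ge a\ge q$. In both cases, \eqref{e-rank} gives $r^*(u)\ge q$.

If $1\le r(u)<j$, then $A_{r(u)}(u)\subseteq[a,b]$. The case just proved, with $r(u)$ in place of $j$, gives $r^*(u)\ge a$. If $r(u)=0$, then $r^*(u)=\infty$.

The last statement is item~2 for $j=r(u)+1$.
\end{proof}

\begin{definition}
The edge from a node $w$ to its child $c$ is {\bf\em marked} if $w$ has a doomed child and $r^*(c)>e$. Let $h(u)$ be the greatest number of marked edges on a downward path from $u$.
\end{definition}

The next lemma is the source of the collapse.

\begin{lemma}\label{l-collapse}
In a $j$-admissible mechanism, a non-doomed node $u$ is $j$-alive iff $h(u)>j$.
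\end{lemma}
\begin{proof}
$(\Rightarrow):$ We use induction on $j$. By Lemma~\ref{l-frontier}, node $u$ has a $j$-alive descendant $w$ with a doomed child and a child $c$ that is not $j$-alive. Since $w$ is $j$-open, $r(c)\ge j$, and Lemma~\ref{l-rank} gives $r(c)=j$. Also, $A_i(c)\subseteq A_i(\rt)$ for $i\le j$ by~\eqref{e-A}. Thus, $c$ is admissible, and $r^*(c)\ge a>e$ by Lemma~\ref{l-dual}. So the edge from $w$ to $c$ is marked, which suffices for $j=0$. If $j\ge1$, then $c$ is $(j-1)$-alive and non-doomed. The induction hypothesis gives $h(c)\ge j$, and hence $h(u)>j$.

\noindent$(\Leftarrow):$ Suppose that $u$ is not $j$-alive. Let $(w_1,c_1),\dots,(w_p,c_p)$, where $p\ge1$, be the marked edges on a path from $u$, listed from the top. We must show that $p\le j$. Choose a leaf $s_i$ below a doomed child of $w_i$. Its order $\mu_i$ is the least value of $m$ on the ancestors of $w_i$. Since $s_1\notin G_j$,
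$$j\ge\mu_1\ge\dots\ge\mu_p\ge1.$$
It suffices to prove that these orders are distinct.

Suppose that $\mu_i=\mu_{i+1}=\mu$. Let $t$ be the number of ancestors of $w_i$ with $m=\mu$. This is the number of agents responsible under $s_i$, so $t\ge a$. The path from $c_i$ to $s_{i+1}$ shows that $A_\mu(c_i)\ne\varnothing$. By~\eqref{e-A},
$$t+A_\mu(c_i)\subseteq A_\mu(\rt)\subseteq[0,b].$$
Item~1 of Lemma~\ref{l-dual} now gives $r^*(c_i)\le b-t\le e$. This is impossible because the edge $(w_i,c_i)$ is marked.
\end{proof}

\begin{lemma}\label{l-narrow-upper}
For each $d\le\infty$, set $\R^d[a,b]$ belongs to $\Pi_{\max(4,\,2e+3)}$.
\end{lemma}
\begin{proof}
Let $k=\max(2,2e+1)$. Having a doomed child is a $\Sigma_2$ property. The condition $r^*(c)>e$ says that $c$ is $e$-alive in its own subtree with the constraint negated, so it is in $\Sigma_{2e+1}$ by Lemma~\ref{l-general}. By guessing a path and $j+1$ edges on it, we see that ``$h(u)>j$'' is in $\Sigma_k$, even when $j$ is part of the input.

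A doomed node is $j$-alive iff all its non-doomed ancestors are. Thus, by Lemma~\ref{l-collapse}, a node of a $j$-admissible mechanism is $j$-alive iff each of its ancestors $w$ is doomed or has $h(w)>j$. This is a $\Sigma_k$ predicate. Use it in Lemma~\ref{l-transfer}, and use its negation to test that the root is not $\min(d,n)$-alive.
\end{proof}

For the matching lower bound, item~4 of Lemma~\ref{l-gadgets} is unavailable. If a witness for an existential quantifier exists and $a$ agents fail to supply it, then at most $e$ further agents may share their responsibility. If no witness exists, then at least $a$ of the later agents must be responsible at that same order. We meet both requirements by including a gadget for the negation of the formula being encoded.

\begin{lemma}\label{l-exists}
Let $k\ge2$. Suppose that $\Pi_{k-1}$ has $(\ell,t)$-gadgets and $\Pi_k$ has $(\ell',t')$-gadgets, where $t,t'\le e$. Then $\Sigma_k$ has $((\ell+1)(\ell+\ell'+1),t)$-gadgets.
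\end{lemma}
\begin{proof}
Let $P=\exists\mathbf y\psi(\mathbf y)$, where $\psi$ is a $\Pi_{k-1}$-formula. By adding a new variable to $\mathbf y$ and conjoining it to $\psi$, assume that some value of $\mathbf y$ always falsifies $\psi$. Let $\Psi=\psi(\mathbf y_1)\vee\dots\vee\psi(\mathbf y_a)$ for fresh copies $\mathbf y_i$ of $\mathbf y$. Note that $\Psi$ implies $P$.

Let $X$ be an $(\ell,t)$-gadget and $Y$ an $(\ell,a)$-gadget for $\Psi$. Let $C$ be the mechanism in which $a-t'\ge1$ agents choose one bit $q_i$ each, after which an $(\ell',t')$-gadget is played for the $\Pi_k$-formula
$$\Psi\vee\Big(\neg P\wedge\bigvee_i q_i\Big).$$
These mechanisms have the following types. The last entry for $C$ holds because Lemma~\ref{l-team} gives it type $(\ell',a)$.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$X$&$C$&$Y$\\
\midrule
Case 1: $\Psi$ is true&$\ell$&$\ell'$&$\ell$\\
Case 2: $\Psi$ is false, $P$ is true&$(\ell,t)$&$(\ell',t')$&$\ell+1$\\
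Case 3: $P$ is false&$(\ell,t)$&$\ell'+1$&$\ell+1$\\
\bottomrule
\end{tabular}
\end{center}

Put $W=X\cdot C\cdot Y^\ell$ and $\lambda=\ell^2+\ell+\ell'$, and apply Lemma~\ref{l-product}. In Case~1, $W$ has type $\lambda$. In Case~2, $C\cdot Y^\ell$ has type $(\lambda,t')$. Hence, $W$ is $\lambda$-admissible, has rank greater than $\lambda$, and satisfies $A_{\lambda+1}(W)\subseteq\{0,t'\}$. In Case~3, $C\cdot Y^\ell$ has type $\lambda+1$, so $W$ has type $(\lambda+1+\ell,t)$.

Let $V$ be the mechanism in which $a$ agents choose $\mathbf y_1,\dots,\mathbf y_a$ and then $W$ is played. If $P$ is true, Lemma~\ref{l-team} applies, with the actions satisfying $\psi$ as the successful ones. It gives $A_{\lambda+1}(V)\subseteq\{a,a+t'\}\subseteq[a,b]$, so $V$ has type $\lambda+1$. If $P$ is false, then Case~3 holds for all choices, and $V$ has type $(\lambda+1+\ell,t)$.

It remains to compensate for the extra summand $\ell$. Let $Z$ be an $(\ell',a)$-gadget for $\neg P$. It has type $\ell'+1$ if $P$ is true and type $\ell'$ otherwise. Put
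$$\ell''=\lambda+1+\ell+\ell\ell'=(\ell+1)(\ell+\ell'+1).$$
By Lemma~\ref{l-product}, $V\cdot Z^\ell$ has type $\ell''$ if $P$ is true and type $(\ell'',t)$ otherwise. The construction uses a fixed number of gadgets, so it takes polynomial time.
\end{proof}

\begin{theorem}\label{t-narrow}
Let $a\ge2$.
\begin{enumerate}
\item Set $\R^d[a,a]$ is $\Pi_3$-complete for $d=1$ and $\Pi_4$-complete for $2\le d\le\infty$.
\item If $a<b<2a$, then there is an integer $d_0$, depending only on $b-a$, such that $\R^d[a,b]$ is $\Pi_{2(b-a)+3}$-complete for $d_0\le d\le\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{l-general} and~\ref{l-narrow-upper} give the upper bounds. For hardness in item~1, apply item~3 of Lemma~\ref{l-hard} to the gadgets for $\Pi_1$ and $\Pi_2$ from Lemma~\ref{l-gadgets}.

For item~2, let $\ell_1=0$, $\ell_2=1$, and $\ell_{k+1}=(\ell_{k-1}+1)(\ell_{k-1}+\ell_k+1)$. We claim that $\Pi_k$ has $(\ell_k,\lceil k/2\rceil)$-gadgets for $1\le k\le2e+1$. For $k\le2$, this is Lemma~\ref{l-gadgets}. If it holds for $k-1$ and $k$, where $2\le k\le2e$, then Lemma~\ref{l-exists} gives $(\ell_{k+1},\lceil(k-1)/2\rceil)$-gadgets for $\Sigma_k$. Item~2 of Lemma~\ref{l-gadgets} then proves the claim for $k+1$.

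Thus, $\Pi_{2e+1}$ has $(\ell_{2e+1},e+1)$-gadgets. Since $e+1\le a<b$, item~3 of Lemma~\ref{l-hard} proves $\Pi_{2e+3}$-hardness for $d\ge d_0=\ell_{2e+1}+1$.
\end{proof}

\subsection{Higher-Order Gap and Diffusion Problem}\label{s-one}

Finally, let $a=b=1$. Here one more quantifier can be saved. Since $e=0$, an edge is marked exactly when it leads to a non-doomed node that has a doomed sibling.

\begin{lemma}\label{l-siblings}
A mechanism belongs to $\R^d[0,1]$ iff it has no non-doomed siblings $c,c'$ such that $h(c)<h(c')$ and $h(c)<d$.
\end{lemma}
\begin{proof}
\begin{claim}
A $j$-admissible mechanism fails to be $(j+1)$-admissible iff it has non-doomed siblings with $h(c)\le j<h(c')$.
\end{claim}
\begin{proof-of-claim}
$(\Rightarrow):$ Suppose that two $(j+1)$-order responsible agents under a leaf $s$ act at a node $w$ and at its proper descendant $w'$. Both nodes are $j$-open, so their children that are not $j$-alive are non-doomed. Let $c$ be such a child of $w$, and let $c'$ be the child of $w$ on the path to $s$. Node $c'$ is $j$-alive. It is non-doomed because it is an ancestor of $w'$. Apply Lemma~\ref{l-collapse}.

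\noindent$(\Leftarrow):$ By Lemma~\ref{l-collapse}, node $c'$ is $j$-alive and node $c$ is not. Apply item~2 of Lemma~\ref{l-frontier} to their parent.
\end{proof-of-claim}
Every mechanism is $0$-admissible. By induction, it is $d$-admissible iff siblings as in the claim exist for no $j<d$.
\end{proof}

\begin{theorem}\label{t-one}
Sets $\R^d[0,1]$ and $\R^d[1,1]$ are $\Pi_2$-complete for $d=1$ and $\Pi_3$-complete for $2\le d\le\infty$.
\end{theorem}
\begin{proof}
The case $d=1$ is due to Jiang and Naumov~\cite{jn}. Let $d\ge2$. To refute the condition of Lemma~\ref{l-siblings}, guess $c$, $c'$, and $j<\min(d,n)$. Then use a $\Sigma_2$ oracle to check that both nodes are non-doomed and $h(c)\le j<h(c')$. Hence, $\R^d[0,1]\in\Pi_3$. By Lemma~\ref{l-collapse}, a member of this set belongs to $\R^d[1,1]$ iff $\gamma$ is satisfiable and $h(\rt)\le d$. This is a $\Pi_2$ condition.

Both sets are $\Pi_3$-hard by item~2 of Lemma~\ref{l-hard}, because $\Pi_2$ has $(1,1)$-gadgets.
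\end{proof}

The same argument describes unique responsibility for violations entirely in terms of the acceptable outcomes.

\begin{theorem}\label{t-structure}
Let $1\le d\le\infty$. A mechanism belongs to $\R^d[1,1]$ iff $\gamma$ is satisfiable and there is an integer $p\le d$ such that, under every profile satisfying $\gamma$, exactly $p$ agents had, at their turn, an action that guaranteed a violation.
\end{theorem}
\begin{proof}
Both conditions fail if $\gamma$ is unsatisfiable, so assume that it is satisfiable. By Lemmas~\ref{l-collapse} and~\ref{l-siblings}, the mechanism belongs to $\R^d[1,1]$ iff $h(\rt)\le d$ and all non-doomed siblings have equal values of $h$. Indeed, when $h(\rt)\le d$, the inequality $h(c)<h(c')$ already implies $h(c)<d$.

Under a good leaf, the agents counted in the theorem correspond to the marked edges on its path. For a non-doomed node $u$, the value $h(u)$ is attained on a path to a good leaf, because every marked edge ends in a non-doomed node. Also, the edges from a node to its non-doomed children are either all marked or all unmarked.

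If non-doomed siblings always have equal values of $h$, then, by induction on height, every path from $u$ to a good leaf has exactly $h(u)$ marked edges. If two such siblings have different values, then paths attaining these values lead to good leaves with different counts. So the count is the same for all good leaves iff the sibling condition holds, and it then equals $h(\rt)$.
\end{proof}

\section{Conclusion}\label{s-conclusion}

For sequential Boolean mechanisms, the cost of verifying that the first $d$ orders of responsibility close the gap depends sharply on how much diffusion is allowed. For fixed $d\ge2$, the problem is $\Pi_3$-complete with one responsible agent, $\Pi_{d+2}$-complete with at most two, and $\Pi_{2d+1}$-complete with any larger limit. For unbounded order and a fixed finite interval $[a,b]$ with $a\ge1$, it stays in the polynomial hierarchy when $b<2a$ and is PSPACE-complete otherwise.

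Two cases with $a\ge2$ and finite $d\ge2$ remain open: the exact level for $b=2a$, and the exact level for $a<b<2a$ when $d<d_0$. The bound $d_0$ in Theorem~\ref{t-narrow} equals $3$ for $b=a+1$ but grows rapidly with $b-a$, and we do not claim that it is optimal.

\end{document}
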